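\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\e{\epsilon}
\def\de{\delta}
\def\la{\lambda}
\def\<{\langle}
\def\>{\rangle}
\def\KL{{\rm KL}}
\def\cB{{\cal B}}
\def\pf{\noindent{\bf Proof:} }
\def\qed{\hfill$\Box$\medskip}

\title{The cost of inexact function values\\ in convex optimization on Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many function values, each with error $\de$, a deterministic algorithm needs to
minimize a convex function on a Banach space to accuracy $\e$. A greedy ascent algorithm gives an
upper bound in every Banach space. Matching lower bounds are proved for all compact ellipsoids in
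Hilbert space, for Sobolev classes in $L_p$, $2\le p<\infty$, and, at small $\e$, for all finite
dimensional spaces. In these cases the logarithm of the number of evaluations is determined up to
constants and an additive term $\log(1/\de)$, in the whole range from polynomial to exponential cost.
\end{abstract}

\section{Introduction}

Many variational problems ask for the minimum $E^*$ of a convex function $E$ on a Banach space $X$
when only approximate values of $E$ can be computed. DeVore and Temlyakov \cite{DT} analyzed
greedy algorithms for this task under two assumptions. The first is a bound of order $t^q$,
$1<q\le2$, for the modulus of smoothness
$$
\rho(E,t):=\tfrac12\sup_{x\in X,\ \|h\|=t}|E(x+h)+E(x-h)-2E(x)|.
$$
The second is that a minimizer lies in a known set, such as a multiple of the closed convex hull
$A_1({\cal D})$ of a dictionary. With errors of size $\de$, their algorithms then reach accuracy of
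order $\de^{1-1/q}$. They also count evaluations for a nested line search in $d$ variables, in which
both the cost and the magnification of errors are exponential in $d$.

These results concern particular algorithms. Our purpose is to find the best relation between the
error $\de$, the accuracy $\e$, and the number of evaluations which any deterministic algorithm can
achieve. We work in the following setting, where $B_X$ is the unit ball of $X$.

\medskip\noindent{\bf The model class:} {\it Let $K\subset B_X$ and $1\le q\le2$. The class
${\cal F}_q(K)$ consists of the continuous convex functions on $X$ which satisfy $\rho(E,t)\le t^q$,
$t>0$, and attain their minimum over $X$ at a point of $K$. The case $q=1$ includes nonsmooth
Lipschitz functions.}

\medskip\noindent{\bf The cost:} {\it A deterministic algorithm chooses points of $X$ adaptively and
receives the values of $E$ there with arbitrary errors of size at most $\de$. Let $n(\e,\de)$ be the
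least number of evaluations with which some algorithm always returns a point $x$ with
$E(x)\le E^*+\e$, for all $E\in{\cal F}_q(K)$. We put $\Lambda(\e,\de):=\log(2+n(\e,\de))$.}

\medskip
Throughout the paper,
\begin{equation}\label{par}
0<\de\le\e\le1/2,\qquad r:=\e^{1/q},\qquad m:=\sqrt{\e/\de}.
\end{equation}
The letters $c,C$ denote positive constants, which are absolute unless we say otherwise. The
Euclidean norm is $|\cdot|$. For an operator $T:\ell_2^N\to X$ we write
$\ell(T):=(\E\|TG\|^2)^{1/2}$, where $G$ is a standard Gaussian vector. Our main result is the
following.

\begin{theorem}\label{T1}
Let $X$ be any Banach space. Suppose that $K\subset Y+T(B_2^N)+rB_X$, where $Y$ is a finite
dimensional subspace and $T:\ell_2^N\to X$ is linear. Then
$$
\Lambda(C\e,\de)\le C\Big(\sqrt{\frac\de\e}\,\dim Y+\frac\de\e\,\frac{\ell(T)^2}{r^2}
+\log\frac{\dim Y+N+2}{\de}\Big).
$$
\end{theorem}

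The theorem is sharp for every ellipsoid, with no regularity assumption on the semiaxes.

\begin{theorem}\label{T2}
Let $K$ be an ellipsoid in a Hilbert space, centered at $0$, with semiaxes
$1\ge a_1\ge a_2\ge\cdots\to0$. Define
\begin{equation}\label{k}
k(\e,\de):=\sum_{j:\ a_j\ge r}\min\Big\{\sqrt{\frac\de\e},\ \frac\de\e\,\frac{a_j^2}{r^2}\Big\}.
\end{equation}
Then $\Lambda(c\e,\de)\ge c\,k(\e,\de)$ and $\Lambda(C\e,\de)\le C\big(k(\e,\de)+\log(1/\de)\big)$.
\end{theorem}

It is also sharp for standard classes outside of Hilbert space.

\begin{cor}\label{C1}
Let $X=L_p$ on the circle with normalized measure, $2\le p<\infty$. Let $K$ consist of the functions
of mean zero with $\|f\|_p+\|f^{(s)}\|_p\le1$, where $s>0$, $s\ne1/2$. Put
$\alpha:=\min\{1,\frac12+\frac1{4s}\}$. Then for $\de\le c\e$, with constants depending on $p$ and $s$,
$$
c\,\e^{-\frac1{qs}}(\de/\e)^\alpha\le\Lambda(\e,\de)\le
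C\big(\e^{-\frac1{qs}}(\de/\e)^\alpha+\log(1/\de)\big).
$$
\end{cor}

For example, let $s>1/2$ and $\de=\e^\gamma$, $\gamma>1$. The number of evaluations is polynomial in
$1/\e$ if and only if
$$
\gamma\ge1+\frac4{q(2s+1)},
$$
and for smaller $\gamma$ the corollary gives the exact order of its logarithm. When $p=2$, the class
$K$ lies in a multiple of $A_1({\cal D})$ for the trigonometric dictionary. The bound of \cite{DT}
then requires $\gamma\ge q/(q-1)$, which is always a stronger condition.

\begin{cor}\label{C2}
Let $\dim X=d$ and $\varrho B_X\subset K\subset B_X$ for some $\varrho>0$. For instance, $K$ may be
$A_1({\cal D})$ for any symmetric dictionary. If $\e\le c(\varrho/d)^q$ and $\de\le c\e$, then
$$
c\,d\sqrt{\de/\e}\le\Lambda(\e,\de)\le C\big(d\sqrt{\de/\e}+\log(1/\de)\big).
$$
\end{cor}

Let us compare these results with earlier work, which is mostly finite dimensional. Deterministic
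methods that use only function values go back to Nemirovski and Yudin \cite{NY}. With exact values,
the dependence on $d$ is quadratic up to logarithms \cite{Pr,Ke}. With inexact values, Belloni,
Liang, Narayanan and Rakhlin \cite{BLNR} reach accuracy $O(d\de)$ by a randomized method with
polynomially many evaluations. Lower bounds valid for randomized methods are given in
\cite{SV,RL,PPTG}. In particular, Risteski and Li \cite{RL} find, up to logarithms, the largest $\de$
such methods can tolerate at polynomial cost for Lipschitz functions on a Euclidean ball. The
deterministic answer is different: for $\e=d\de$ and $\de$ a sufficiently small fixed power of $d$,
Corollary \ref{C2} gives $\Lambda\asymp\sqrt d$ on $K=B_X$. We know of no published matching bounds
for deterministic algorithms over the whole range of costs, or for the infinite dimensional classes
above.

We count evaluations only, and make no claim about arithmetic cost. We also do not claim that
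Theorem \ref{T1} is sharp for every $K$. No attempt is made to obtain good constants.

In \S\ref{S2} we derive Theorem \ref{T1} from a geometric statement about a known convex function.
That statement is the main part of the work and is proved in \S\ref{S3}. The lower bound is in
\S\ref{S4}, and \S\ref{S5} contains the proofs of Theorem \ref{T2} and the corollaries.

\section{Analysis of a greedy ascent algorithm}\label{S2}

Suppose that $b$ is a convex combination of a point $z$ and of points where $E$ is small, while
$E(b)$ is large. Then $E(z)$ is large. This observation, and the idea of moving uphill to find such a
$b$, come from the pyramid construction of \cite{NY}. We need configurations which use few points
and exclude many $z$ at once.

We write points of $\R^{n_0}\times\R^N$ as $x=(x',x'')$ and put $D:=n_0+N+2$. From now on, $G$ is a
standard Gaussian vector in the second factor, and $\tau$ is an independent exponential variable
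with mean one.

\begin{prop}\label{P}
Let $k,m,L\ge1$ satisfy $km\ge n_0+1$ and $e^k\ge2\cdot10^4L$. Put
$$
\sigma:=\frac{120}{m\sqrt k},\qquad\kappa:=\frac1{64\cdot10^8m^2}.
$$
Let $\Phi\ge1/100$ be a convex function on $\R^{n_0}\times\R^N$ which tends to infinity at infinity
and has at most polynomial growth. Assume that for some point $x_0$,
\begin{equation}\label{hyp}
\E\Phi(x_0+5\sigma G)\le1,\qquad\E\Phi(x_0+\sqrt\tau\sigma G)\le1.
\end{equation}
Let $Z$ be a nonempty finite set with $|z''|\le1$ and $\Phi(z)\le L$ for $z\in Z$. Then there are a
point $b$, a set $P$ with $\#P\le CDke^{5k}$, and a set $Z'\subset Z$ with
$\#Z'\ge\kappa e^{-6k}\#Z$, with the following property. For each $z\in Z'$, the point $b$ is a
convex combination
$$
b=\la z+\sum_{p\in P}\la_pp\qquad\hbox{with}\qquad\sum_{p\in P}\la_p\Phi(p)\le(1-4\kappa)\Phi(b).
$$
\end{prop}

Let $K,Y,T$ be as in Theorem \ref{T1}. Restricting $T$ to the orthogonal complement of $T^{-1}(Y)$
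preserves the hypothesis and does not increase $\ell(T)$. We may therefore identify
$X_0:=Y+T(\R^N)$ with $\R^{n_0}\times\R^N$, $n_0=\dim Y$. All evaluations will be made in $X_0$. We
use Proposition \ref{P} with $m$ from (\ref{par}), $L:=2/\e$, and
\begin{equation}\label{kk}
k:=\frac{n_0+1}m+\Big(\frac{600\,\ell(T)}{rm}\Big)^2+\log(2\cdot10^4L).
\end{equation}
In particular, $5\sigma\ell(T)\le r$.

The smoothness assumption and the inequality $E(x-h)\ge E^*$ give
\begin{equation}\label{sm}
E(x+h)-E^*\le2(E(x)-E^*)+2\|h\|^q.
\end{equation}
We work with $E_1(x):=E(x)+\e\|x\|^q$. Let $Z_*$ be an $r$-net contained in
$(Y+T(B_2^N))\cap2B_X$, with $\#Z_*\le(5/r)^D$. Some point of $Z_*$ is within $2r$ of a minimizer of
$E$. Hence, by (\ref{sm}),
\begin{equation}\label{net}
\min_{Z_*}E_1\le E^*+12\e,\qquad E_1(0)\le E^*+2.
\end{equation}

The algorithm runs in stages. A stage starts with a number $u\ge10^{12}\e$ and a point $x_0$ such
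that $E_1(x_0)\le E^*+u$. Its task is to replace $u$ by $7u/8$. Define on $X_0$
$$
F(x):=\frac{E_1(x)-E_1(x_0)+u/2}{10u},\quad
\Phi_0(x):=\frac{3u+4\|x-x_0\|^q}{10u},\quad
\phi(x):=\frac{\max\{u,\e\|x\|^q\}}{100u}.
$$
The convex functions $\Phi_0$ and $\phi$ are known to the algorithm. From (\ref{sm}), the inequality
$\|x+h\|^q\le2\|x\|^q+2\|h\|^q$, and $\e\|x_0\|^q\le u$, we obtain
\begin{equation}\label{maj}
F\le\Phi_0\le200\,\phi/\e.
\end{equation}
Thus $\Phi_0\le L$ on $Z_*$. Also, $\Phi_0$ satisfies (\ref{hyp}), because
$(5\sigma\ell(T))^q\le\e\le u$.

An evaluation at $x$ gives a number $\tilde F(x)$ within $\de/(5u)$ of $F(x)$. If we ever see
$\tilde F(x)\le1/40$, then $E_1(x)\le E^*+3u/4+2\de\le E^*+7u/8$, and we end the stage with this
point. Otherwise $F(x)\ge1/80$. Since always $10uF(x)\ge\e\|x\|^q-u/2$, we may assume in what follows
that all evaluated points satisfy
\begin{equation}\label{rel}
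F(x)\ge\tfrac54\phi(x),\qquad|\tilde F(x)-F(x)|\le\frac{16\de}uF(x)\le\frac\kappa8F(x).
\end{equation}

Fix a nonempty set $Z\subset Z_*$. Let $M$ be $D$ times the bound for $\#P$ in Proposition \ref{P}.
We define certain pairs $(b,t)\in X_0\times(0,\infty)$, called {\it nodes}, by induction on their
rank. The nodes of rank $0$ are the pairs $(x,\Phi_0(x))$. A further pair $(b,t)$ is a node of rank
$j$ if there are at most $M$ nodes $(p_i,t_i)$ of smaller rank, called its {\it children}, and a set
$Z'\subset Z$ with $\#Z'\ge\kappa e^{-6k}\#Z$, such that for each $z\in Z'$ there is a convex
combination
\begin{equation}\label{node}
b=\la z+\sum_i\la_ip_i,\qquad\sum_i\la_it_i\le(1-\kappa)t.
\end{equation}
This definition uses no evaluations of $E$.

\begin{lemma}\label{root}
There is a node $(b,t)$ with $t<\phi(b)$.
\end{lemma}
\pf Suppose not. Let $\Phi(x)$ be the infimum of $\sum\la_it_i$ over all convex combinations of nodes
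with $\sum\la_ip_i=x$. Then $\Phi$ is convex and $\phi\le\Phi\le\Phi_0$. So Proposition \ref{P}
applies and gives $b,P,Z'$. By Carath\'eodory's theorem, each $p\in P$ is represented by at most $D$
nodes with $\sum\la_it_i\le(1+\kappa)\Phi(p)$. Since $(1+\kappa)(1-4\kappa)\le(1-\kappa)^2$, the pair
$(b,(1-\kappa)\Phi(b))$ is a node. This contradicts the definition of $\Phi(b)$.\qed

\noindent{\bf Greedy Ascent Algorithm with error $\de$ (GAA($\de$)).} Start at a node of least rank
among those given by Lemma \ref{root}. At the current node $(b,t)$, put $\vartheta:=\tilde F(b)/t$
and proceed as follows.

(1) Evaluate at all children, and choose one for which $\tilde F(p_i)/t_i$ is largest.

(2) If this ratio exceeds $(1+\kappa/2)\vartheta$, move to that child and repeat. Otherwise stop and
return the set $Z'$ of the node $(b,t)$.

\begin{lemma}\label{GAA}
Under (\ref{rel}), the GAA($\de$) stops after at most $C\kappa^{-1}\log(1/\e)$ moves, and $F>0$ on
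the set which it returns.
\end{lemma}
\pf By (\ref{rel}), $\vartheta\ge6/5$ at the start, and $\vartheta$ increases with every move. Hence
$F(b)>t$ at every node visited. As $F\le\Phi_0$, no such node has rank $0$, and the algorithm is well
defined. Every node after the first has $t\ge\phi(b)$, so that $\vartheta\le400/\e$ by (\ref{maj}).
This bounds the number of moves.

At the last node put $\vartheta_1:=\vartheta(1+\kappa/2)/(1-\kappa/8)$. Then
$F(p_i)\le\vartheta_1t_i$ for all children, and
$F(b)\ge\vartheta t/(1+\kappa/8)>(1-\kappa)\vartheta_1t$. For $z\in Z'$, convexity and (\ref{node})
give $F(b)\le\la F(z)+(1-\kappa)\vartheta_1t$. Therefore $F(z)>0$.\qed

\noindent{\bf Proof of Theorem \ref{T1}:} In each stage we begin with $Z=Z_*$, run the GAA($\de$),
delete $Z'$ from $Z$, and repeat. Unless the stage ends earlier, $Z$ is empty after at most
$1+\kappa^{-1}e^{6k}\log\#Z_*$ runs. In that case $F>0$ on $Z_*$, and (\ref{net}) gives
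$E_1(x_0)\le E^*+12\e+u/2\le E^*+7u/8$. So we can keep $x_0$.

Starting from $x_0=0$ and $u=2$, we reach $u<10^{12}\e$ after at most $C\log(1/\e)$ stages. Each step
of the ascent costs at most $M\le CD^2ke^{5k}$ evaluations. The logarithm of the total number is
therefore at most $C(k+\log(D/\de))$. The theorem follows from (\ref{kk}).\qed

\section{Convex combinations of few points}\label{S3}

In this section we prove Proposition \ref{P}. We turn the points of $Z$ into directions, and call a
direction good at a point if a step against it lowers the function at a small cost in relative
entropy. One small set $P$ serves all directions which are good at the same point. We then show that
a definite increase along a direction makes it good on a large part of a segment. Finally, an
iteration produces a point at which many directions are good.

We use the following known facts in $\R^l$. Relative entropy is denoted by $\KL$.

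\smallskip
(F1) Marginals of log-concave functions are log-concave \cite{Pre}. A log-concave probability density
decays exponentially \cite{LV}.

(F2) A closed half-space containing the mean of a log-concave probability density has probability at
least $1/e$ (Gr\"unbaum's inequality, see \cite{LV}).

(F3) Let $\varrho$ be a log-concave density and $x$ an interior point of its support. There is a
unique $\theta$, continuous in $x$, for which the density proportional to
$e^{\<\theta,\cdot\>}\varrho$ has mean $x$. See \cite[Chapter 9]{BN}; the family is regular by (F1).

(F4) Given a probability measure carried by a set $Q$ and $0<\eta\le1/2$, there is a subset of $Q$
with at most $Cl\eta^{-1}\log(1/\eta)$ points which meets every half-space of measure at least $\eta$
\cite{HW}.

\smallskip
We put
$$
d:=km,\qquad\omega:=\frac1{1000m},\qquad R:=2\cdot10^8m^2d,\qquad
\sigma_1^2:=\frac{\sigma^2d}{8R},
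$$
so that $d/(4R)=8\kappa$. We add a coordinate $s$ to the first factor, which now has dimension
$n_0+1\le d$, and keep the notation $x=(x',x'')$. For $N=0$, part (ii) of the next lemma is the usual
estimate for Gibbs measures (compare \cite{KV}). What we need is that it does not depend on $N$.

\begin{lemma}\label{gibbs}
Let $f$ be convex with values in $(-\infty,\infty]$, let $\nu>0$, and let $a\in\R^N$. Suppose that
$\pi$ is a probability measure with density proportional to $\exp(-f(x)-|x''-a|^2/2\nu^2)$, and that
$\int x''d\pi=a$. Then for all $h\in\R^N$ and all points $p$,
$$
{\rm(i)}\ \int e^{\<h,x''-a\>}d\pi\le e^{\nu^2|h|^2/2},\qquad
{\rm(ii)}\ \int e^{f/2}d\pi\le2^d\exp\big(\tfrac12\E f(p+\nu G)\big).
$$
\end{lemma}
\pf By (F1), the functions $H(p):=\E e^{-f(p+\nu G)}$ and $I(y):=\int H(x',y)\,dx'$ are log-concave.
We have
\begin{equation}\label{I}
I(a+\nu^2h)/I(a)=e^{-\nu^2|h|^2/2}\int e^{\<h,x''-a\>}d\pi.
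\end{equation}
Thus $I$ is finite near $a$ and its gradient vanishes at $a$. Hence $I$ is largest at $a$, which
proves (i). By log-concavity and Jensen's inequality,
$$
H\Big(\frac{x'+p'}2,\frac{a+p''}2\Big)\ge H(p)^{1/2}H(x',a)^{1/2}
\ge e^{-\frac12\E f(p+\nu G)}\,\E e^{-\frac12f((x',a)+\nu G)}.
$$
Integrate in $x'$. The left side gives $2^{n_0+1}I((a+p'')/2)\le2^dI(a)$, and the last factor gives
$I(a)\int e^{f/2}d\pi$. This proves (ii).\qed

For a point $z$ of the original space, let $\hat z$ be $z$ with the added coordinate $s=1$. Define
$V(s\hat z):=s\Phi(z)$ for $s>0$, and $V:=\infty$ on $\{s\le0\}$. This function is convex, positively
homogeneous and subadditive. It is at least $s/100$, and at least a positive multiple of the
Euclidean norm. Let
$$
\zeta:=\hat x_0+\sqrt\tau\sigma G,\qquad W(x):=\E V(x+\zeta).
$$
Then $\E V(\zeta)\le1$, and $W$ is finite exactly on $O:=\{s>-1\}$. Adding an independent copy of
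$\sigma_1G$ to $\zeta$ amounts to adding $d/(8R)$ to $\tau$. Since $V\ge0$ and $\tau$ is exponential,
\begin{equation}\label{heat}
\E W(p+\sigma_1G)\le e^{d/(8R)}W(p)\le\Big(1+\frac d{4R}\Big)W(p).
\end{equation}

Fix $\beta>0$. By (F3), for every $x\in O$ there is a unique vector $g(x)$ such that the probability
measure $\pi_x$ with density proportional to
$$
\exp\big(-f_x(y)-|y''-x''|^2/2\sigma_1^2\big),\qquad f_x(y):=\beta W(y)-\<g(x),y\>,
$$
has mean $x$. If $\beta W(p)\le4R$, then Lemma \ref{gibbs}(ii) and (\ref{heat}) give
\begin{equation}\label{mom}
\int e^{f_x/2}d\pi_x\le2^de^{(f_x(p)+d)/2}.
\end{equation}
By Jensen's inequality, $f_x(x)\le f_x(p)+3d$ for such $p$, that is,
\begin{equation}\label{sub}
\<g(x),x-p\>\ge\beta W(x)-\beta W(p)-3d.
\end{equation}
For $x,p\in O$, a direct computation gives
\begin{equation}\label{KL}
\KL(\pi_p\|\pi_x)+\KL(\pi_x\|\pi_p)=\<g(x)-g(p),x-p\>+|x''-p''|^2/\sigma_1^2.
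\end{equation}
Apply the inequality $\int\psi\,d\pi_p\le\KL(\pi_p\|\pi_x)+\log\int e^\psi d\pi_x$ to linear
functions $\psi$ of $y''$, and use Lemma \ref{gibbs}(i). This shows that each term on the left of
(\ref{KL}) is at least $|x''-p''|^2/2\sigma_1^2$. Hence $g$ is monotone: $\<g(x)-g(p),x-p\>\ge0$.

For each $x\in O$, exactly two integer powers $\beta$ of $2$ satisfy $R\le\beta W(x)<4R$. We say that
$z\in Z$ is {\it good at $x$} if, for one of these $\beta$, there is $h>0$ such that
\begin{equation}\label{good}
x-h\hat z\in O,\qquad\<g(x),h\hat z\>=16d,\qquad\KL(\pi_{x-h\hat z}\|\pi_x)\le k.
\end{equation}

\begin{lemma}\label{poly}
Let $R\le\beta W(x)<4R$. There is a set $P_0\subset O$ with $\#P_0\le CDke^{5k}$ such that, whenever
(\ref{good}) holds, $x-h\hat z$ is a convex combination $\sum_{p\in P_0}\la_pp$ with
$\sum\la_pW(p)\le(1-8\kappa)W(x)$.
\end{lemma}
\pf Let $Q:=\{f_x\le f_x(x)+15d\}$. By (\ref{mom}) with $p=x$, the complement of $Q$ has
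$\pi_x$-measure at most $2^de^{-7d}\le\frac12e^{-5k}$. Take $P_0\subset Q$ from (F4), applied to
$\pi_x$ conditioned on $Q$, with $\eta=\frac12e^{-5k}$.

Let $y=x-h\hat z$ satisfy (\ref{good}), and let $\Pi$ be a closed half-space containing $y$. By (F2),
$$
k\ge\KL(\pi_y\|\pi_x)\ge\pi_y(\Pi)\log\frac1{\pi_x(\Pi)}-\log2
\ge\frac1e\log\frac1{\pi_x(\Pi)}-\log2.
$$
So $\pi_x(\Pi)\ge e^{-5k}$, and $\Pi$ meets $P_0$. It follows that $y$ is a convex combination
$\sum\la_pp$ of $P_0$. Finally,
$$
\sum\la_p\beta W(p)\le f_x(x)+15d+\<g(x),y\>=\beta W(x)-d\le(1-8\kappa)\beta W(x).
$$
\qed

\begin{lemma}\label{line}
Let $x\in O$, $z\in Z$, and $w=\theta\hat z$ with $0<\theta\le\sigma\sqrt k/100$. If
$W(x+w)>(1+\omega)W(x)$, then $z$ is good at $x+tw$ for a set of $t\in[1,2]$ of measure at least $1/8$.
\end{lemma}
\pf The convex function $v(t):=W(x+tw)$ is increasing for $t\ge1$. Put $t_0:=0$ and $t_1:=1$. While
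$t_i<2$, $i\ge1$, let $t_{i+1}$ be the smaller of $2$ and the point $t>t_i$ where $v(t)=2v(t_i)$. Put
$l_i:=t_{i+1}-t_i$. The indices $i\ge1$ with $l_i<l_{i-1}/4$ have total length at most $1/2$. It is
therefore enough to find good points of measure $l_i/4$ in $[t_i,t_{i+1}]$ when $i\ge1$ and
$l_i\ge l_{i-1}/4$.

Choose the power $\beta$ of $2$ with $R\le\beta v(t_i)<2R$. Then $R\le\beta v<4R$ on $[t_i,t_{i+1}]$.
The function $a(t):=\<g(x+tw),w\>$ is nondecreasing. Since $v(t_i)-v(t_{i-1})\ge\omega v(t_i)/2$,
inequality (\ref{sub}) gives
$$
a(t_i)\ge\frac{\omega R/2-3d}{l_{i-1}}\ge\frac{\omega R}{16\,l_i}=\frac{12500\,md}{l_i}.
$$
For $t$ in the right half of $[t_i,t_{i+1}]$, put $h=h(t):=16d/a(t)\le l_i/(700m)$. Then
$[t-h,t]\subset[t_i,t_{i+1}]$ and $h^2|w''|^2/\sigma_1^2\le16k/49<k/2$. If $z$ is not good at $x+tw$,
then (\ref{KL}) implies $h\,(a(t)-a(t-h))>k/2$. Consequently,
$$
\frac1{a(t-h)}-\frac1{a(t)}\ge\frac k{2h\,a(t)^2}=\frac h{512\,md}.
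$$
Thus any disjoint family of such intervals $[t-h,t]$ has total length at most $512\,md/a(t_i)$. By
Vitali's covering lemma, the points of the right half which are not good have measure at most
$5\cdot512\,l_i/12500<l_i/4$.\qed

Let $\mu$ be the uniform probability measure on $Z$.

\begin{lemma}\label{many}
There is a point $x\in O$ such that $\mu\{z:\ z\hbox{ is good at }x\}>e^{-6k}$.
\end{lemma}
\pf Suppose not. Let $J:=\lceil\log_2(1200L)\rceil$ and $\theta_j:=1200\,\omega\,2^{j-J}$,
$0\le j\le J$. Then $\theta_0\le\omega/L$ and $\theta_J=\sigma\sqrt k/100$.

\medskip\noindent{\bf Claim:} {\it For each $j\le J$ there are a random vector $\chi$ with
$\E V(\chi)\le2$ and a set $Z_j\subset Z$ with $\mu(Z_j)\ge1-20je^{-2k}$, such that the function
$U(x):=\E V(x+\chi)$ has the following property. Whenever $U(x)<\infty$, the set
$$
\cB(x):=\{z\in Z_j:\ U(x+\theta_j\hat z)+1>(1+\omega)(U(x)+1)\}
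$$
satisfies $\mu(\cB(x))\le e^{-4k}$.}

\medskip
For $j=0$ take $\chi=\zeta$ and $Z_0=Z$. Then $\cB(x)$ is empty, because
$V(\theta_0\hat z)\le\omega$. Assume the claim for some $j<J$. We first construct a density which
seldom decreases much under the shifts $20\theta_j\hat z$, and then use it to smooth $W$.

We have $V(x+\E\chi)\le U(x)\le V(x)+2$, so $e^{-dU}$ has a finite positive integral. Take $f=dU$ and
$\nu=5\sigma$ in Lemma \ref{gibbs}. The function $I$ from its proof is continuous and tends to zero
at infinity. Let $a$ maximize it. By (\ref{I}), the corresponding measure $\pi$ satisfies
$\int x''d\pi=a$. Let $\xi$ have law $\pi$, and denote its density by $\varrho$. By (\ref{hyp}),
$\E U(\hat x_0+5\sigma G)\le3$. Hence $\E e^{dU(\xi)/2}\le2^de^{3d/2}$, and
\begin{equation}\label{U}
\E U(\xi)\le5,\qquad\Pr\{U(\xi)>9\}\le e^{-k}.
\end{equation}

Fix $z\in Z_j$. Put $w:=\theta_j\hat z$ and $\Gamma:=20\<\xi''-a,w''\>/\nu^2$. Since
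$(20|w''|/\nu)^2\le k/625$, Lemma \ref{gibbs}(i) gives $\Pr\{\Gamma>k/2\}\le e^{-k}$. Suppose that
$U(\xi)\le9$, that $\Gamma\le k/2$, and that $z\notin\cB(\xi+lw)$ for $0\le l<i$, where $i\le20$. Then
$$
d\,(U(\xi+iw)-U(\xi))\le10d\,((1+\omega)^{20}-1)\le k/4,
$$
while the quadratic term in $-\log\varrho$ increases by at most $k/2+k/1250$. Therefore
$\varrho(\xi+iw)\ge e^{-k}\varrho(\xi)$. By a translation of the variable, the probability that these
conditions hold and also $z\in\cB(\xi+iw)$ is at most $e^k\Pr\{z\in\cB(\xi)\}$. Summing over $i<20$,
we obtain
$$
\Pr\{\varrho(\xi+20w)<e^{-k}\varrho(\xi)\}\le2e^{-k}+20e^k\,\Pr\{z\in\cB(\xi)\}.
$$
Let $Z_{j+1}$ consist of those $z\in Z_j$ for which the last term is at most $e^{-k}$. By the
induction hypothesis and Markov's inequality, $\mu(Z_j\setminus Z_{j+1})\le20e^{-2k}$.

Now put $\xi_1:=(\xi+\E\chi)/5$. By (\ref{U}), $\E V(\xi_1)\le1$. Let $z\in Z_{j+1}$ and
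$w_1:=\theta_{j+1}\hat z$, so that $20w/5=2w_1$. The density $\varrho_1$ of $\xi_1$ is log-concave.
Hence, with probability at least $1-3e^{-k}$,
\begin{equation}\label{tol}
\varrho_1(\xi_1+tw_1)\ge e^{-k}\varrho_1(\xi_1)\qquad\hbox{for all }0\le t\le2.
\end{equation}
As the new random vector we take $\chi_1:=\zeta+\xi_1$, with independent terms. Then
$\E V(\chi_1)\le2$, and the new function is $U_1(x)=\E W(x+\xi_1)$.

Fix $x$ with $U_1(x)<\infty$, so that $x+\xi_1\in O$ almost surely. Let $\psi(z)$ be the probability
that $z$ is good at $x+\xi_1$. By our assumption, $\int\psi\,d\mu\le e^{-6k}$. Thus
$\psi(z)\le e^{-2k}$ outside a set of $\mu$-measure at most $e^{-4k}$. For $z\in Z_{j+1}$ outside this
set, Lemma \ref{line} and (\ref{tol}) give
\begin{align*}
\Pr\{W(x+\xi_1+w_1)&>(1+\omega)W(x+\xi_1)\}\\
&\le3e^{-k}+8\int_1^2\!\!\int{\bf1}\{z\hbox{ is good at }x+y+tw_1\}\,e^k\varrho_1(y+tw_1)\,dy\,dt\\
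&=3e^{-k}+8e^k\psi(z)\le11e^{-k}.
\end{align*}
On this event, $W$ increases by at most $V(w_1)\le1200\,\omega L$. Therefore
$$
U_1(x+w_1)\le(1+\omega)U_1(x)+13200\,\omega Le^{-k}\le(1+\omega)U_1(x)+\omega,
$$
and the claim is proved.

We use it with $j=J$. Since $\mu(Z_J)\ge1/2>e^{-4k}$, the set $Z_J\setminus\cB(x)$ is never empty.
Start at $x=0$, where $U\le2$, and make $\lceil1/\omega\rceil$ steps $x\mapsto x+\theta_J\hat z$, each
with $z\in Z_J\setminus\cB(x)$. At the final point, $U+1\le3e(1+\omega)<9$. Its coordinate $s$ is at
least $1200$, and $\chi$ has $s>0$ almost surely. So $U\ge12$ there, which is a contradiction.\qed

\noindent{\bf Proof of Proposition \ref{P}:} By Lemma \ref{many}, there are $x$ and $\beta$ for which
(\ref{good}) holds on a set of $z$ of measure at least $\frac12e^{-6k}$. Take $P_0$ from
Lemma \ref{poly}. For each such $z$, with its coefficients $\la_p$, put
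$$
\Delta_z(\zeta):=1-\sum_{p\in P_0}\la_pV(p+\zeta)\big/V(x+\zeta)\le1.
$$
Weight the law of $\zeta$ by $V(x+\zeta)/W(x)$. Under the new law, $\Delta_z$ has mean at least
$8\kappa$, so $\Delta_z\ge4\kappa$ with probability at least $4\kappa$. Hence there is one value of
$\zeta$ for which $\Delta_z\ge4\kappa$ on a set $Z'$ with $\mu(Z')\ge2\kappa e^{-6k}$. For $z\in Z'$,
$$
x+\zeta=h\hat z+\sum_{p\in P_0}\la_p(p+\zeta).
$$
Let $b$ and $P$ be obtained by rescaling $x+\zeta$ and the points $p+\zeta$ to $s=1$. Divide the
identity by the coordinate $s$ of $x+\zeta$. The homogeneity of $V$ gives the assertion.\qed

\section{Lower bounds}\label{S4}

As in \cite{RL}, we answer all queries by a radial function and hide the minimum in a random
direction. Against a deterministic algorithm, the answers have to be consistent only on one finite
set. We use this through smooth convex interpolation by conjugate functions, as in \cite{THG}.

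\begin{prop}\label{low}
Let $a_1,\dots,a_J\ge r$, and let $k$ be the sum (\ref{k}) for these numbers. Let
$S:X\to\ell_2^J$ be linear with $\|S\|\le1$. Suppose that for each $(c_j)\in B_2^J$, the vector
$(\pm c_ja_j)$ lies in $S(K)$ for at least half of the choices of signs. Then
$\Lambda(\e/400,\de)\ge10^{-5}k$.
\end{prop}
\pf Consider an algorithm with $n$ evaluations, where $\log(n+2)<10^{-5}k$. Define
$$
\psi(x):=\max_{|u|\le2}\big(2\<u,x\>-|u|^2\big),\qquad x\in\ell_2^J,
$$
and answer a query at $x\in X$ by $\frac\e5\psi(Sx/r)$. Let $x_1,\dots,x_{n+1}$ be the images under
$S/r$ of the queries and the output, and put $x_0:=0$. Let $u_i$ be the point nearest to $x_i$ in the
ball of radius $2$. Then $\psi(x_i)=2\<u_i,x_i\>-|u_i|^2\ge|u_i|^2$.

Let $k_j=\min\{1/m,\,a_j^2/(rm)^2\}$ be the terms of (\ref{k}), and let $\eta:=1/36$. With independent
random signs $\varsigma_j$, put
$$
v:=\Big(\frac{mk_j\varsigma_j}{\sqrt k}\Big)_{j=1}^J,\qquad
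h:=\Big(\frac{\eta\,\varsigma_j}{m\sqrt k}\Big)_{j=1}^J.
$$
We have $\<h,v\>=\eta$. Also $|h|\le\eta$, because $k_j\ge m^{-2}$. Since
$\sum(rv_j/a_j)^2\le\sum k_j/k=1$, we have $rv\in S(K)$ with probability at least $1/2$. As
$|v_j|\le k^{-1/2}$, Hoeffding's inequality shows that
\begin{equation}\label{inc}
|\<v,u_i-u_l\>|\le\eta|u_i-u_l|,\qquad|\<h,u_i-u_l\>|\le\frac{\eta^2}m|u_i-u_l|
\qquad\hbox{for all }i,l,
\end{equation}
except with probability at most $2(n+2)^2e^{-k\eta^2/2}<1/2$. We fix signs for which both statements
hold.

Put $\alpha_i:=(1-|u_i|)_+$ and $g_i:=2u_i-\alpha_ih$. Define
$$
\Psi(g):=\max\Big\{\<g,v\>+\frac\eta2+\frac{|g|^2}8,\ \
\max_i\Big(\<g,x_i\>-\psi(x_i)+\frac{|g-g_i|^2}8\Big)\Big\}
$$
and $F(x):=\max_{|g|\le5}(\<g,x\>-\Psi(g))$. The function $F$ is convex and $5$-Lipschitz. Its
gradient is $4$-Lipschitz, because $\Psi(g)-|g|^2/8$ is convex. Hence
$\rho(F,t)\le5\min\{t,t^2\}\le5t^q$.

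It is immediate that $F(x_i)\le\psi(x_i)$ and $F(v)\le-\eta/2$. Moreover,
$|g_i|^2/8\le|u_i|^2+\eta^2/4$, so that $\Psi(0)=\eta/2$ and $F\ge-\eta/2$. Thus $v$ minimizes $F$.

We next bound $F(x_l)$ from below by taking $g=g_l$. Put $t:=|u_l|$. Note that $\alpha_l\ge1-t$, and
that $x_l=u_l$ if $\alpha_l>0$. By (\ref{inc}),
$$
\psi(x_l)+\<g_l,v-x_l\>+\frac{|g_l|^2}8
\le-t^2+2\eta t-(1-t)\eta+\eta^2t+\frac{(2t+\eta)^2}8\le-\eta+9\eta^2\le-\frac\eta2.
$$
So the first term of $\Psi(g_l)$ is at most $\<g_l,x_l\>-\psi(x_l)$. For the term with index $i$, put
$t:=|u_i-u_l|$. We have $|g_i-g_l|\le(2+\eta)t$ and
$$
\psi(x_i)-\psi(x_l)-\<g_l,x_i-x_l\>=t^2+2\<u_i-u_l,x_i-u_i\>+\alpha_l\<h,x_i-x_l\>.
$$
The middle term is nonnegative. If $\alpha_l>0$, it is at least $2|x_i-u_i|$, and the last term is at
least $-\eta^2(t+|x_i-u_i|)/m$. Here we used (\ref{inc}) and the fact that $x_i-u_i$ is a multiple of
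$u_i$. In all cases,
$$
\psi(x_i)-\psi(x_l)-\<g_l,x_i-x_l\>-\frac{|g_i-g_l|^2}8\ge\frac{t^2}4-\frac{\eta^2t}m
\ge-\frac{\eta^4}{m^2}.
$$
We conclude that $\psi(x_l)-\eta^4/m^2\le F(x_l)\le\psi(x_l)$ for every $l$.

The function $E(x):=\frac\e5F(Sx/r)$ belongs to ${\cal F}_q(K)$, and all answers are within
$\e/m^2=\de$ of its values. At the output, $E-E^*\ge\frac\e5(\eta/2-\eta^4)>\e/400$.\qed

\section{Sharp bounds for model classes}\label{S5}

\noindent{\bf Proof of Theorem \ref{T2}:} For the lower bound, apply Proposition \ref{low} to the
orthogonal projection onto the axes with $a_j\ge r$. For the upper bound, let $Y$ be the span of the
axes with $a_j>r\sqrt m$. Let $T$ be the diagonal operator with entries $a_j$ on the axes with
$r\le a_j\le r\sqrt m$. The first two terms in Theorem \ref{T1} then add up to $k(\e,\de)$. Also
$\dim Y+N\le m^2k(\e,\de)$, so the third term is at most $C(k(\e,\de)+\log(1/\de))$.\qed

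\noindent{\bf Proof of Corollary \ref{C1}:} Let $a_j\asymp j^{-s}$ and $j_0:=(r\sqrt m)^{-1/s}$.
Splitting the sum (\ref{k}) at $j_0$ gives $1+k\asymp1+j_0/m$ if $s>1/2$, and
$1+k\asymp1+r^{-1/s}/m^2$ if $s<1/2$. In both cases,
\begin{equation}\label{ord}
1+k(\e,\de)\asymp1+\e^{-\frac1{qs}}(\de/\e)^\alpha.
\end{equation}
This order does not change if $\e$, or the cutoff for $a_j$, is multiplied by a constant.

Since $p\ge2$, the real Fourier coefficients of $f\in K$ lie in an ellipsoid with semiaxes
$a_j\asymp j^{-s}$. By the theorems of Jackson and M.~Riesz, a Fourier sum with $Cr^{-1/s}$ terms
approximates $f$ in $L_p$ to within $r$. Define $Y$ and $T$ on these terms as in the preceding proof.
The trigonometric system is uniformly bounded, so $\ell(T)$ is at most $C(p)$ times the Euclidean norm
of the diagonal of $T$. Theorem \ref{T1} and (\ref{ord}) give the upper bound.

For the lower bound, take $a_j=c(p,s)j^{-s}$ with a small constant. Let $S$ send $f$ to its real
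Fourier coefficients with $a_j\ge r$, the constant term being omitted. Then $\|S\|\le1$. Khintchine's
and Markov's inequalities show that the hypothesis of Proposition \ref{low} holds. We conclude by
(\ref{ord}) and $\Lambda\ge\log2$.\qed

\noindent{\bf Proof of Corollary \ref{C2}:} The upper bound is Theorem \ref{T1} with $Y=X$ and $T=0$.
By John's theorem there is $S:X\to\ell_2^d$ with $\|S\|\le1$ and $S(B_X)\supset d^{-1/2}B_2^d$. Apply
Proposition \ref{low} with $400\e$ in place of $\e$, and with $a_j=\varrho/\sqrt d$. We have
$r\le\varrho/d$, so each term of (\ref{k}) is at least $\min\{1/m,d/m^2\}$. If $m\le d$, this gives
$k\ge d/m$. If $m>d$, the assertion follows from $\Lambda\ge\log2$.\qed

\end{document}
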